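# Exponentially slow data augmentation for periodic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The innovation scheme is the standard form of data augmentation for diffusions that have no Lamperti transform. We show that it can be exponentially slow in the time $T$ between observations, even when paths are imputed exactly in continuous time. We consider reversible elliptic diffusions with smooth periodic coefficients and an unknown time-scale parameter, observed over $n$ intervals with $n\ge T^3$ and $\log n=o(T)$. Under a non-degeneracy condition, two Lyapunov exponents bracket the exponential rate at which the lag-one autocorrelation of the Gibbs sampler approaches one. In one dimension the condition is unnecessary and the rate is explicit. It can be positive, whereas the rate for the Lamperti scheme is zero. In two dimensions we construct a driftless irreducible diffusion for which negative curvature keeps the rate bounded away from zero over all smooth periodic square roots of the diffusion matrix.

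## 1 Overview of non-centred data augmentation for diffusions

Consider Bayesian inference for $\theta>0$ in the $d$-dimensional model
$$dV_s=\theta^2b(V_s)\,ds+\theta\sigma(V_s)\,dB_s,\tag{1}$$
given observations at times $0,T,\dots,nT$. An imputed path determines $\theta$ through its quadratic variation, so a sampler that alternates between paths and parameter cannot move. Roberts and Stramer [16] removed this degeneracy for reducible diffusions, those that a Lamperti transform takes to unit diffusion coefficient.

For irreducible diffusions the usual remedy is the innovation scheme [6, 11]. The path between consecutive observations $u$ and $v$ is written as the solution of the Delyon–Hu equation [7],
$$dV_s=\frac{v-V_s}{T-s}\,ds+\theta\sigma(V_s)\,dZ_s,\qquad V_0=u,\tag{2}$$
and $\theta$ is updated with the innovations $Z$ held fixed. Papaspiliopoulos, Roberts and Stramer [15] derive both schemes from one principle: express the likelihood as an expectation under a measure free of $\theta$. In their Section 3.4 they leave the convergence properties of the samplers open.

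The quantitative analyses in [2, 10] concern parameters in the drift. Guided versions of the innovation scheme are developed in [14]. In ecology it is well known that a nearly chaotic model, simulated with fixed noise, depends very irregularly on its parameters [19]. We know of no earlier exponential lower bound for the innovation scheme.

### Aims of this paper

We show that the two schemes in [15] can differ exponentially in efficiency. If the flow of (2) is unstable along posterior paths, an exponentially small change in $\theta$ produces a visibly different path. The innovations then determine $\theta$ to exponential accuracy. Better bridge samplers cannot help, since the obstruction is a property of the joint law of $\theta$ and $Z$.

Section 2 introduces our periodic reversible setting and finds the scale on which the innovations distinguish parameter values. Section 3 deduces bounds for the sampler and specialises them to the reducible and irreducible cases. Section 4 discusses their scope. The longer proofs are in the appendices.

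## 2 The information carried by the innovations

### 2.1 Preliminaries

Let $\sigma$ be a smooth, $\mathbb Z^d$-periodic, invertible $d\times d$ matrix function, and put $\Gamma=\sigma\sigma^\top$ and $A=\Gamma^{-1}$. For $\theta=1$ we assume that (1) has generator
$$\mathcal L=(2\varpi)^{-1}\operatorname{div}(\varpi\Gamma\nabla),$$
where $\varpi$ is a smooth positive probability density on the torus. This determines $b$, and we set $a=\sigma^{-1}b$. The process itself lives in $\mathbb R^d$. Integrals against $\varpi$ are over the torus. Positive constants $c,C$ may change from line to line and never depend on $T$.

Let $p_t$ be the transition density for $\theta=1$, so that (1) has transition density $p_{\theta^2t}$. Write $\mathcal G(\cdot\,;\Sigma)$ for the centred Gaussian density. We use the Gaussian bounds [17]
$$ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},\qquad t>0,\tag{3}$$
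and the parametrix estimates [9]
$$|\nabla_xp_t|+|\partial_tp_t|\le C(t\wedge1)^{-1-d/2},\qquad p_t(x,y)=\mathcal G(y-x;t\Gamma(y))+O(t^{(1-d)/2})\quad(t\le1).\tag{4}$$
The first estimate in (4) holds for all $t>0$.

Let $\chi$ be a periodic solution of $\mathcal L\chi=-b$, and let $\bar\Gamma=\int(I+D\chi)\Gamma(I+D\chi)^\top\varpi$. The diffusion satisfies an invariance principle with covariance $\bar\Gamma$ [4]. For fixed $K$, uniformly in $|x-y|\le K\sqrt t$ as $t\to\infty$,
$$\begin{aligned}p_t(x,y)&=\varpi(y)\,\mathcal G(y-x;t\bar\Gamma)\,(1+O(t^{-1/2})),\\ \nabla_x\log p_t(x,y)&=(I+D\chi(x))^\top\bar\Gamma^{-1}(y-x)/t+O(1/t).\end{aligned}\tag{5}$$
These expansions come from the Bloch decomposition [4]. Near $k=0$, the lowest eigenvalue of $-e^{-ik\cdot x}\mathcal Le^{ik\cdot x}$ on the torus is $\frac12k^\top\bar\Gamma k+O(|k|^3)$, with eigenfunction $1+ik\cdot\chi+O(|k|^2)$ in $C^1$. The rest of the spectrum contributes $O(e^{-ct})$, and integration over $k$ gives (5).

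Let $\mu_\theta$ be the law of $Z$ in (2) when $V$ is the bridge of (1) from $u$ to $v$. It is equivalent to Wiener measure $\mathbb W$ [7]. Throughout, $\tau=T-s$. By the $h$-transform formula, under $\mu_\theta$ the process $Z$ is a Brownian motion with drift
$$m_s=\theta a(V_s)+\theta\sigma(V_s)^\top\nabla_x\log p_{\theta^2\tau}(V_s,v)-\frac{\sigma(V_s)^{-1}(v-V_s)}{\theta\tau}.\tag{6}$$

### 2.2 Lyapunov exponents

Let $X$ solve (1) with $\theta=1$, and let $\sigma_k$ be the columns of $\sigma$. Far from the endpoint, the linearisation of (2) along posterior paths is
$$dJ_t=\sum_kD\sigma_k(X_t)J_t\,\big(dB^k_t+a^k(X_t)\,dt\big),\qquad J_0=I.$$
Define
$$\lambda_-=\lim_{t\to\infty}\frac1t\inf_{x,\,|e|=1}\mathbb E_x\log|J_te|,\qquad \lambda_+=\lim_{t\to\infty}\frac1t\sup_{x,\,|e|=1}\mathbb E_x\log|J_te|.$$
The limits exist by superadditivity and subadditivity. The drift of $\log|J_te|$ is a continuous function of position on the torus and direction in projective space. Hence $\lambda_-=\lambda_+$ whenever the position–direction process has a unique invariant law.

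The next condition ensures that (6) distinguishes nearby paths. It depends on $\sigma$ only through $\Gamma$.

**Condition (A).** If $b\not\equiv0$, put $\zeta=0$ and $f=|a|$. If $b\equiv0$, put $f=|(\sigma^\top\bar\Gamma^{-1}-\sigma^{-1})\zeta|$ for some $\zeta\in\mathbb R^d$. We require that some point $x_*$ is isolated in its level set of $f$.

A single strict local extremum of $f$ suffices.

### 2.3 Distances between the laws of the innovations

Fix $\theta_0>0$ and put $\Lambda_\pm=\theta_0^2\max(\lambda_\pm,0)$. The following results are proved in Appendices B and C.

**Proposition 1.** *Let $\epsilon>0$ and $w(T)=o(T)$. There are $c>0$ and a neighbourhood $\mathcal I$ of $\theta_0$ such that, for large $T$,*
$$\|\mu_\theta-\mu_{\theta'}\|_{TV}\le e^{-cT}$$
*whenever $|v-u|\le w(T)$, $\theta,\theta'\in\mathcal I$ and $|\theta-\theta'|\le e^{-(\Lambda_++\epsilon)T}$.*

**Proposition 2.** *Assume (A) and let $0<\epsilon<\Lambda_-$. There are $c,\delta>0$ and a neighbourhood $\mathcal I$ of $\theta_0$ such that, for large $T$,*
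$$\|\mu_\theta-\mu_{\theta'}\|_{TV}\ge cT^{-1/2}$$
*whenever $|v-u-\zeta\sqrt T|\le\delta\sqrt T$, $\theta,\theta'\in\mathcal I$ and $|\theta-\theta'|\ge e^{-(\Lambda_--\epsilon)T}$. This holds already for the laws restricted to $[0,S]$, where $S=(1-\epsilon/(4\Lambda_-))T$.*

## 3 Markov chain Monte Carlo for widely spaced observations

### 3.1 Efficiency of the Gibbs sampler

The following setting applies throughout this section. The prior has a positive Lipschitz density on a compact subinterval of $(0,\infty)$. The data are generated by (1) at an interior point $\theta_0$. We let
$$T\to\infty,\qquad n\ge T^3,\qquad \log n=o(T).$$

Under the augmented posterior, $\theta$ has its posterior density $\Pi$. Given $\theta$, the innovations $\mathbf Z=(Z^{(1)},\dots,Z^{(n)})$ of the $n$ intervals are independent, each with its law $\mu_\theta$. Conditionally on the data, define
$$\mathcal V=\mathbb E\operatorname{Var}(\theta\mid\mathbf Z),\qquad \mathcal E_T=\mathcal V/\operatorname{Var}(\theta).$$
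The exact Gibbs sampler has lag-one autocorrelation $1-\mathcal E_T$ for $\theta$ [13].

Any invariant update that keeps $\mathbf Z$ fixed has mean squared jump at most $4\mathcal V$ in stationarity, by the triangle inequality about $\mathbb E(\theta\mid\mathbf Z)$. So a reversible sampler that changes either $\theta$ or $\mathbf Z$ at each step has spectral gap at most $2\mathcal E_T$.

**Theorem 1.** *For every $\epsilon>0$, with probability tending to one,*
$$\mathcal E_T\ge e^{-(2\Lambda_++\epsilon)T}.$$
*If (A) holds, then with probability tending to one we also have*
$$\mathcal E_T\le e^{-(2\Lambda_--\epsilon)T}.$$

*Proof.* Let $\Delta_i$ be the observed increments. The following hold with probability tending to one.

1. By (3), $\max_i|\Delta_i|\le C\sqrt{T\log n}=o(T)$.
2. At least $cn$ intervals satisfy the endpoint condition of Proposition 2. Indeed, by (3) each does so with conditional probability bounded below. Call these intervals good.
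3. By (3) and (4), $\log\Pi$ is Lipschitz with constant $e^{o(T)}$. Thus $\Pi\le e^{o(T)}$ and $e^{-o(T)}\le\operatorname{Var}(\theta)\le C$.
4. The posterior mass outside any fixed neighbourhood $\mathcal I$ of $\theta_0$ is at most $e^{-cn}$.

For the last claim, apply (5) to increments with $|\Delta_i|\le K\sqrt T$, apply (3) to the others, and let $K\to\infty$. By the martingale law of large numbers, the log-likelihood ratio divided by $n$ converges in probability, uniformly in $\theta$, to
$$-d\log(\theta/\theta_0)-\tfrac d2(\theta_0^2/\theta^2-1).$$
This function has its unique maximum at $\theta_0$.

Put $h_+=e^{-(\Lambda_++\epsilon)T}$. By Proposition 1, the laws of $\mathbf Z$ at $\theta$ and $\theta+h_+$ in $\mathcal I$ are within $ne^{-cT}=o(1)$ in total variation. The mean squared errors of any estimator at these two values therefore sum to at least $ch_+^2$. Integrating against $\min\{\Pi(\theta),\Pi(\theta+h_+)\}$ and using claims 3 and 4 gives
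$$\mathcal V\ge ch_+^2.\tag{7}$$

For the second assertion we may assume $\epsilon<\Lambda_-$, since $\mathcal E_T\le1$. We build an estimator from pairwise tests, following [5]. Put $h_-=e^{-(\Lambda_--\epsilon)T}$ and take an $h_+$-net of $\mathcal I$ with at most $e^{CT}$ points.

For two net points at distance at least $h_-$, Proposition 2 gives an event in each good interval whose probability under the first exceeds that under the second by $cT^{-1/2}$. Decide between the points by comparing the number of these events that occur with the midpoint of its two expectations.

Suppose $\theta\in\mathcal I$, and let $\theta^*$ be the nearest net point. By Proposition 1, replacing $\theta^*$ by $\theta$ changes the probability of each event by at most $e^{-cT}$. Hoeffding's inequality shows that $\theta^*$ wins all its tests except with probability $e^{CT-cn/T}$.

Estimate $\theta$ by any net point that wins all its tests, or arbitrarily in $\mathcal I$ if there is none. Two such winners are within $h_-$ of each other. The conditional mean has the smallest mean squared error, so
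$$\mathcal V\le4h_-^2+Ce^{CT-cT^2}+Ce^{-cn}.$$
Combine this and (7) with claim 3, and decrease $\epsilon$. ∎

### 3.2 The reducible case

**Corollary 1.** *For $d=1$, the innovation scheme satisfies*
$$-\frac1T\log\mathcal E_T\longrightarrow\theta_0^2\max\Big\{0,\,-\int\sigma\sigma''\varpi\Big\}\quad\text{in probability}.$$

*Proof.* Itô's formula gives
$$\log|J_t|=\log|\sigma(X_t)/\sigma(X_0)|-\tfrac12\int_0^t\sigma\sigma''(X_s)\,ds,$$
so $\lambda_\pm=-\frac12\int\sigma\sigma''\varpi$.

If $b\not\equiv0$, then $a=\frac12\sigma(\log\varpi\sigma^2)'$ vanishes somewhere but not everywhere. Any point where $(a^2)'\ne0$ verifies (A). If $b\equiv0$, then $\varpi\propto\sigma^{-2}$ and $\int\sigma''/\sigma=\int(\sigma'/\sigma)^2$. Thus $\Lambda_\pm=0$ and (A) is not needed. ∎

For example, the divergence-form generator $\frac12\partial_x(\sigma^2\partial_x)$ has $\varpi\equiv1$. Its rate is $\theta_0^2\int_0^1(\sigma')^2$, which is positive for every non-constant $\sigma$.

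In any dimension, suppose now that a diffeomorphism $\eta$ satisfies $D\eta\,\sigma=I$. The Lamperti scheme [16, 15] uses the auxiliary variable $Z_s=(\eta(V_s)-\ell_s)/\theta$, where $\ell$ interpolates linearly between $\eta(u)$ and $\eta(v)$.

**Proposition 3.** *For the Lamperti scheme, $T^{-1}\log\mathcal E_T\to0$ in probability.*

*Proof.* By reversibility, $\eta(V)$ has a gradient drift. Girsanov's theorem and Itô's formula show that the density of $Z$ relative to the standard Brownian bridge is proportional to
$$\exp\Big\{-\theta^2\int_0^T\phi(\ell_s+\theta Z_s)\,ds\Big\},$$
with $\phi$ and $\nabla\phi$ bounded. When $|v-u|=o(T)$, (3) gives $\mathbb E|Z_s|\le CT$. The score therefore has mean absolute value at most $CT^2$, and the laws at $\theta,\theta'$ are within $CT^2|\theta-\theta'|$ in total variation. The argument for (7) now applies with $h_+=e^{-\epsilon T}$ for every $\epsilon>0$. ∎

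### 3.3 The irreducible case

For $d\ge2$ the statistical model fixes $\Gamma$, while the algorithm depends on the square root $\sigma$. One might hope to stabilise (2) by choosing $\sigma$ well. Curvature can rule this out.

Regard $A$ as a Riemannian metric and write $\varpi\,dx=e^{-U}d\mathrm{vol}$, so that $\mathcal L=\frac12(\Delta-\nabla U\cdot\nabla)$ in this metric. Let $k_U(x)$ be the largest eigenvalue of $\mathrm{Ric}+\mathrm{Hess}\,U$ at $x$.

**Proposition 4.** *If $b\equiv0$, every smooth periodic $d\times d$ square root of $\Gamma$ has $\lambda_-\ge-\frac12\int k_U\varpi$.*

**Theorem 2.** *There is an irreducible model in the class of Section 2.1, with $d=2$ and $b\equiv0$, that has the following property. For every smooth periodic $2\times2$ square root $\sigma$ of its diffusion matrix and every $\epsilon>0$,*
$$\mathcal E_T\le e^{-(2\theta_0^2-\epsilon)T}$$
*with probability tending to one. The same bound holds if the drift in (2) is replaced by $\Gamma(V_s)A(v)(v-V_s)/(T-s)$.*

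The second drift gives the guided scheme of [14] with a driftless Brownian auxiliary process. Both results are proved in Appendix D. Since $b\equiv0$, the slowness in Theorem 2 cannot be attributed to the omission of the model drift from (2).

## 4 Discussion

Making the dominating measure independent of the parameter removes the singularity between imputed paths and parameter. The dependence that remains is governed, in our setting, by the stability of the map from noise to path. Corollary 1 and Proposition 3 give quantitative support to the advice in [15] to use the Lamperti transform when it exists. Theorem 2 shows that, when it does not, changing the square root may be of no help.

We have treated the continuous-time samplers, with periodic reversible coefficients and a parameter that rescales time. We make no claim for a fixed discretisation, or for square roots that rotate with $\theta$. The upper bounds on $\mathcal E_T$ imply upper bounds on spectral gaps. The lower bounds concern only the autocorrelation of $\theta$.

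## Appendix A: Two paths with the same innovations

Studying nearby paths through their logarithmic distance is a standard method for stochastic flows [3]. Here the two paths also have different parameters. For $h=\theta-\theta'>0$, consider
$$\begin{aligned}dV&=\theta\sigma(V)\,dZ+\beta\,ds,\qquad dV'=\theta'\sigma(V')\,dZ+\beta'\,ds,\\ dZ&=dB+(\theta a(V)+\kappa)\,ds,\end{aligned}\tag{8}$$
with $\beta,\beta',\kappa$ adapted. Put $Y=V'-V$ and $\rho=(|Y|^2+h^2)^{1/2}$. Call the system *$\iota$-small* if
$$|\theta-\theta_0|,\ |\theta'-\theta_0|,\ |\beta|,\ |\kappa|\le\iota,\qquad|\beta'-\beta|\le\iota|Y|.$$
When the bounds on $\beta,\beta',\kappa$ hold only up to a stopping time, we continue the system afterwards with these terms set to zero.

Since $|\theta'\sigma(V')-\theta\sigma(V)|\le C\rho$, the Itô coefficients of $\log\rho$ are uniformly bounded for $\iota\le1$. Its increments and oscillations over blocks of fixed length are therefore conditionally sub-Gaussian.

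**Lemma 1.** *The following statements hold, also conditionally when started at a stopping time.*

*(a) Given $\epsilon>0$, there is $L\ge1$ such that, for all sufficiently small $\iota$, every $\iota$-small system with $h/\iota\le\rho_0\le\iota$ satisfies*
$$\theta_0^2\lambda_--\epsilon\le L^{-1}\mathbb E\log(\rho_L/\rho_0)\le\theta_0^2\lambda_++\epsilon.$$

*(b) Given $L,K'>0$, there are $c,\iota'>0$ such that every $\iota'$-small system with $\rho_0\le K'h$ satisfies $\mathbb P(\rho_L>K'h)\ge c$.*

*(c) Assume (A). For each sufficiently small $\iota$ there are $c,\iota'>0$ with the following property. For every $\iota'$-small system with $\rho_0=\iota$, with probability at least $c$,*
$$|V_s-V_0|+|Y_s|<C\ \text{ on }[0,1],\qquad|f(V_s)-f(V_s')|>c\ \text{ on }[\tfrac12,1].$$

*Proof.* (a) Choose $L$ so that the finite-time expressions defining $\lambda_\pm$, at time $\theta_0^2L$, are within $\epsilon/(2\theta_0^2)$ of their limits. The process $\xi=Y/\rho_0$ solves
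$$d\xi=\theta_0D\sigma(V)[\xi]\,(dB+\theta_0a(V)\,ds)$$
up to coefficient errors $O(\iota(1+|\xi|^2))$. Its moments on $[0,L]$ are bounded, and $|\xi_0|\to1$ as $\iota\to0$. Also, $V$ solves (1) at $\theta_0$ up to coefficient errors $O(\iota)$.

By Gronwall's inequality, $\xi_L$ approaches a copy of $J_{\theta_0^2L}e$ in probability, with $e=Y_0/|Y_0|$, uniformly over the systems considered. The logarithms in question are uniformly integrable, which proves (a).

For (b) and (c) it suffices to exhibit, for each starting point, a control that realises the required open event in the limiting Stratonovich system. The support theorem [18] then gives positive probability. Compactness of the starting points modulo $\mathbb Z^d$ and the portmanteau theorem make the bound uniform for small $\iota'$.

(b) As $\iota'\to0$, the limiting equation for $\xi=Y/h$ is
$$d\xi=(\theta_0D\sigma(V)[\xi]-\sigma(V))\,dZ.$$
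First ignore drift terms in the control system. Then $\xi=\partial_hV^h|_{h=0}$, where
$$\dot V^h=(\theta_0-h)\sigma(V^h)\dot z,\qquad V^h_{\rm start}=V_{\rm start}+h\xi_{\rm start}.$$
Choose $z$ so that $V^0$ follows a minimising geodesic of length $l$ in $(\mathbb R^d,A)$. The curve $V^h$ has length $(1-h/\theta_0)l$. Differentiating the triangle inequality at $h=0$ gives
$$|\xi_{\rm start}|_A+|\xi_{\rm end}|_A\ge l/\theta_0.$$
The length $l$ is arbitrary. Use zero control until just before time $L$, and then run this control so quickly that the drift terms are negligible. This makes $|\xi_L|>K'$.

(c) In the limit $h=0$ and $|Y_0|=\iota$, and both paths solve the same controlled equation. Move $V$ along a segment to a nearest copy of $x_*$ during $[0,\frac12]$, and hold it there until time 1. The control is bounded independently of $\iota$, so $\iota/C\le|Y|\le C\iota$ throughout. For small $\iota$, condition (A) keeps $f$ away from $f(x_*)$ on this compact annulus about $x_*$. ∎

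## Appendix B: Proof of Proposition 1

By symmetry take $\theta'<\theta$. Let $V,V'$ solve (2) at $\theta,\theta'$ with the same $Z$, so that $\rho_0=h$. Put $r=e^{-\alpha T}$. The small constants $\alpha,\gamma>0$ are fixed below. By (3), $p_{\theta^2T}(u,v)\ge e^{-o(T)}$.

*Step 1: confinement.* Except with $\mu_\theta$-probability $e^{-c\gamma^2T}$,
$$|V_s-v|\le\gamma\sqrt{\tau T}\qquad\text{for }r\le\tau\le T.\tag{9}$$
To see this, note that the first half of the bridge has density at most $e^{o(T)}$ relative to the unconditioned diffusion from $u$. By reversibility, the reversed second half has the same property relative to the diffusion from $v$.

On $[0,t]$, the displacement of the unconditioned diffusion is a martingale with bounded coefficients plus $O(t\wedge1)$. For $t\ge1$ this uses the corrector $\chi$. The exponential martingale inequality, summed over $O(T)$ dyadic time scales, proves the claim.

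*Step 2: the paths stay close.* Let $\nu_\theta$ be the law of $Z$ on $[0,T-r]$ when $V$ is the unconditioned diffusion. On that interval,
$$\frac{d\mu_\theta}{d\nu_\theta}=q_\theta:=\frac{p_{\theta^2r}(V_{T-r},v)}{p_{\theta^2T}(u,v)}\le e^{\alpha dT/2+o(T)}.\tag{10}$$
Under $\nu_\theta$ we have (8) with
$$\beta=(v-V)/\tau,\qquad\beta'-\beta=-Y/\tau,\qquad\kappa=-(\theta\sigma(V))^{-1}\beta.$$
Stop when (9) fails. Take $L,\iota$ from Lemma 1(a) with accuracy $\epsilon/8$, and fix a small $\epsilon'>0$. For small $\gamma$ and $\mathcal I$, the system is $\iota$-small on $[0,(1-\epsilon')T]$.

Divide this interval into blocks of length $L$. Centre each block increment of $\log\rho$ by its conditional mean. Outside an event of exponentially small probability, all sums of consecutive centred increments and all within-block oscillations are at most $\epsilon T/100$. Counting from the last block endpoint at which $\rho<h/\iota$, we obtain
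$$\rho\le he^{(\Lambda_++\epsilon/4)T}\le e^{-3\epsilon T/4}$$
as long as $\rho\le\iota$. In particular $\rho$ does not reach $\iota$.

On the remaining interval the term $-Y/\tau$ only decreases $\rho$. The other drift terms of $\log\rho$ are at most $C(1+\gamma\sqrt{T/\tau})$, and integrate to at most $C(\epsilon'+\gamma)T$. The martingale part has bounded coefficients. For small $\epsilon',\gamma$ it follows that, until the stopping time,
$$\rho_s\le e^{-\epsilon T/2}\qquad(s\le T-r),\tag{11}$$
except with $\nu_\theta$-probability $e^{-c_1T}$. The constant $c_1$ is unaffected by decreasing $\alpha$ or $\gamma$. Choose $\alpha<\min(c_1,\epsilon)/(10d)$. By (10) and Step 1, both (9) and (11) hold except with $\mu_\theta$-probability $e^{-cT}$.

*Step 3: comparison up to time $T-r$.* While (9) and (11) hold, the drifts of $Z$ under $\nu_\theta$ and $\nu_{\theta'}$ differ by at most $CT\rho/r\le e^{-\epsilon T/3}$. Girsanov's formula, the exponential martingale inequality and (10) give
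$$|\log(d\nu_{\theta'}/d\nu_\theta)|\le e^{-\epsilon T/4}$$
except with $\mu_\theta$-probability $e^{-cT}$. By (4) and (11), also $|q_\theta-q_{\theta'}|\le e^{-\epsilon T/4}$. Finally, $\mu_\theta(q_\theta<e^{-\epsilon T/8})\le e^{-\epsilon T/8}$.

Total variation distance equals $\mathbb E_{\mu_\theta}(1-d\mu_{\theta'}/d\mu_\theta)_+$. The restrictions of the two laws to $[0,T-r]$ are therefore within $e^{-cT}$.

*Step 4: the last interval.* Under (9) and (11), both paths are within $2\gamma\sqrt{rT}$ of $v$ at time $T-r$. It remains to show that the innovations of a bridge of duration $r$, started at such a point $x$, have law within $e^{-cT}$ of $\mathbb W$.

Put $A_\theta=A/\theta^2$ and $Q=(V-v)(V-v)^\top$. By [7] and equation (12) of [15], their density relative to $\mathbb W$ is
$$R=\frac{(2\pi r)^{-d/2}\det A_\theta(v)^{1/2}\exp\{-(v-x)^\top A_\theta(x)(v-x)/(2r)\}}{p_{\theta^2r}(x,v)}\;e^H,$$
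where, with coefficients evaluated along $V$ on the last interval,
$$H=\int b^\top A\,dV-\frac{\theta^2}2\int b^\top Ab\,ds-\frac12\sum_{i,j}\int\frac{Q_{ij}\,dA_{\theta,ij}+d\langle Q_{ij},A_{\theta,ij}\rangle}{\tau}.$$
Under $\mathbb W$,
$$V_s-v=\frac\tau r(x-v)+\tau\int_{T-r}^s\frac{\theta\sigma(V_t)}{T-t}\,dZ_t,$$
so each fixed $L^q$ norm of $V_s-v$ is $O(\sqrt{\tau T})$. Expanding $H$ by Itô's formula gives $\mathbb E_{\mathbb W}|H|\le CT^{3/2}\sqrt r$.

By (4), the factor before $e^H$ is $1+O(T^{3/2}\sqrt r\,e^{C\gamma^2T})$. Decrease $\gamma$ so that $C\gamma^2<\alpha/4$. Then
$$\mathbb E_{\mathbb W}(1-R)_+\le\mathbb E_{\mathbb W}|\log R|\le e^{-cT}.\qquad∎$$

## Appendix C: Proof of Proposition 2

Take $V,V'$ as in Appendix B, but work under $\mu_\theta$. Stop at time $S$ or when $|V-u|$ reaches $2\delta\sqrt T$. By (5) and (6), system (8) holds with $\beta,\kappa=O(T^{-1/2})$ and $|\beta'-\beta|\le C|Y|/T$. It is therefore $\iota'$-small for any prescribed $\iota'$, once $T$ is large and $\mathcal I$ is small.

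*Step 1: separation.* Take $L,\iota$ from Lemma 1(a) with accuracy $\epsilon/4$, with $\iota$ small enough for part (c). We show that, in the continued system, $\rho$ reaches $\iota$ before time $S-1$ with probability tending to one.

Put $K'=e^K/\iota$, with $K$ to be chosen, and make successive attempts as follows. If $\rho\le K'h$, wait one block. By Lemma 1(b), $\rho$ then exceeds $K'h$ with probability at least $c$; otherwise the attempt fails.

Once $\rho>K'h$, let $M_j$ be the sum of the next $j$ centred block increments of $\log\rho$. The attempt fails at step $j$ if $M_j<-K-\epsilon Lj/4$. This has conditional probability at most $e^{-c'(K+j)}$, with $c'$ independent of $K$. Choose $K$ so that these probabilities sum to at most $1/2$.

Until the attempt fails or $\rho$ reaches $\iota$, induction using Lemma 1(a) gives, after $j$ blocks,
$$\log\rho\ge\log(h/\iota)+(\Lambda_--\epsilon/2)Lj.$$
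Thus each attempt reaches $\iota$ with conditional probability bounded below, and failed attempts have durations with uniformly exponential tails. With probability tending to one, a successful attempt starts before time $\sqrt T$. It ends by time
$$\sqrt T+2L+\frac{\Lambda_--\epsilon}{\Lambda_--\epsilon/2}\,T<S-1.$$

*Step 2: detection.* Under the unconditioned law, the event $\sup_{s\le S}|V_s-u|<\delta\sqrt T$ has probability bounded below, by the invariance principle. By (3), the bridge density is bounded below on this event. So, with $\mu_\theta$-probability at least $c$, the distance $\rho$ reaches $\iota$ before time $S-1$ and before $V$ leaves this ball.

Apply Lemma 1(c) at that time. With probability at least $c$, there follows an interval of length $1/2$ on which $|f(V)-f(V')|\ge c_2$. The constant $c_2$ does not depend on $\delta$.

Let $m'$ be the drift (6) for $(\theta',V')$. If $b\not\equiv0$, then $|m|=\theta f(V)+o(1)$. If $b\equiv0$, then $D\chi=0$, and (5) gives
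$$|m|=\frac{\sqrt T}{\theta\tau}\big(f(V)+O(\delta)+o(1)\big).$$
The same formulae hold for $m'$. Taking $\delta$ and $\mathcal I$ small, we get in either case
$$\mu_\theta\Big(\int_0^S|m_s-m_s'|^2ds\ge c_3/T\Big)\ge c.\tag{12}$$

*Step 3: total variation.* Stop when the integral in (12) reaches $c_3/T$, or at time $S$. The likelihood ratio at that time is $\exp(N-\langle N\rangle/2)$, where $N$ is a continuous $\mu_\theta$-martingale with $\langle N\rangle\le c_3/T$. This ratio equals $1+N+O(1/T)$ in $L^1$. By Davis's inequality and (12),
$$\mathbb E|N|\ge c\,\mathbb E\langle N\rangle^{1/2}\ge cT^{-1/2}.$$
The total variation distance is therefore at least $cT^{-1/2}$. ∎

## Appendix D: Proofs for the irreducible case

### Proof of Proposition 4

All norms and derivatives in this proof are Riemannian. Since $b\equiv0$, $\xi_t=J_te$ is a derivative of the stochastic flow of $X$. We use the standard calculation for derivative flows [8].

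The Stratonovich drift of $X$ is $-\frac12\nabla U-\frac12\sum_k\nabla_{\sigma_k}\sigma_k$. Differentiate the equation and convert to covariant Itô form. The second derivatives of the $\sigma_k$ combine into
$$\tfrac12\sum_k(\nabla^2_{\sigma_k,\xi}-\nabla^2_{\xi,\sigma_k})\sigma_k=-\tfrac12\mathrm{Ric}(\xi).$$
The covariant differential of $\xi$ is therefore
$$\sum_k\nabla_\xi\sigma_k\,dB^k-\tfrac12(\mathrm{Ric}+\mathrm{Hess}\,U)\xi\,dt.$$

Put $\hat\xi=\xi/|\xi|$, let $z$ be its coordinates in the frame $(\sigma_k)$, and set $\Omega_{jk}=\langle\sigma_j,\nabla_{\hat\xi}\sigma_k\rangle$. The drift of $\log|\xi|$ is
$$\tfrac12\|\Omega\|_F^2-|\Omega^\top z|^2-\tfrac12(\mathrm{Ric}+\mathrm{Hess}\,U)(\hat\xi,\hat\xi).$$
The frame is orthonormal, so $\Omega$ is antisymmetric. Its non-zero singular values come in pairs, which gives $|\Omega^\top z|^2\le\frac12\|\Omega\|_F^2$. The drift is thus at least $-\frac12k_U(X)$. Uniform ergodicity on the torus and equivalence of the Riemannian and Euclidean norms finish the proof. ∎

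### Proof of Theorem 2

*Step 1: a weighted torus with negative average curvature.* The once-punctured torus has a complete metric of curvature $-1$ and area $2\pi$. Its cusp has the form $dt^2+e^{-2t}d\varphi^2$, with $t$ large and $\varphi\in\mathbb R/\mathbb Z$. Cut the cusp at $t=t_0+1$ and extend the metric smoothly over a disc, which we call the cap.

Let $U$ be 0 before $t=t_0$ and 1 on the cap. In between, interpolate by a fixed smooth function of $t-t_0$. The contributions to $\int k_Ue^{-U}d\mathrm{vol}$ are as follows.

- The part before $t=t_0$ contributes $-2\pi+e^{-t_0}$.
- The collar has area at most $e^{-t_0}$, and $k_U$ is bounded there independently of $t_0$.
- On the cap, $k_U$ is the Gauss curvature. By Gauss–Bonnet its integral equals the area of the hyperbolic part. The cap therefore contributes less than $2\pi/e$.

For large $t_0$ the sum is negative. Add a constant to $U$ to normalise the measure.

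*Step 2: removing the drift.* We pass to harmonic coordinates, whose invertibility in the plane is known [1]. Here is the short argument in the smooth case.

Identify the surface with $\mathbb R^2/\mathbb Z^2$, and let $y=x+\chi(x)$, where $\chi$ is the corrector of $\mathcal L=\frac12(\Delta-\nabla U\cdot\nabla)$. For $e\ne0$, the function $e\cdot y$ is non-constant and $\mathcal L$-harmonic, with periodic gradient. By [12], the zeros of this gradient are isolated and have negative index. The indices on a torus sum to zero, so there are no zeros.

Hence $y$ induces a local diffeomorphism of the torus. It is homotopic to the identity and so is a diffeomorphism. In these coordinates $b\equiv0$ and $\bar\Gamma=\int\Gamma\varpi$.

*Step 3: condition (A).* Let $\psi>0$ be smooth and periodic, equal to 1 outside the cap, and such that $\int\varpi/\psi=1$. Replace $(\Gamma,\varpi)$ by $(\psi\Gamma,\varpi/\psi)$. This preserves reversibility, $b\equiv0$ and $\bar\Gamma$. In two dimensions it also preserves $U$. Only the metric in the cap changes, so Step 1 still applies.

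Fix $\zeta\ne0$. In terms of the old $\Gamma$ and $A$, the new function $f$ satisfies
$$f^2=\psi\,\zeta^\top\bar\Gamma^{-1}\Gamma\bar\Gamma^{-1}\zeta+\psi^{-1}\zeta^\top A\zeta-2\zeta^\top\bar\Gamma^{-1}\zeta.$$
On a small disc about a point $x_*$ inside the cap, let $\psi$ be the larger solution of $f^2=C-|x-x_*|^2$, with $C$ large. Extend $\psi$ over the rest of the cap so that the integral constraint holds. Then (A) is satisfied.

Finally, multiply $\Gamma$ by a constant so that Proposition 4 gives $\lambda_-\ge1$ for every square root. This preserves (A), and Theorem 1 gives the stated bound. The model is irreducible, because a Lamperti transform would be an isometry from the curved metric $A$ to the Euclidean plane.

*Step 4: the guided scheme.* The matrix $A$ is not constant outside the cap. Choose $v_0$ there, and $\zeta_1$, such that $z_1=(\bar\Gamma^{-1}-A(v_0))\zeta_1\ne0$. In Step 3, also prescribe $\psi$ on a second small disc so that the new $f_1^2=z_1^\top\Gamma z_1$ has a strict local maximum.

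For the guided drift, (8) holds with $|\beta|\le C|V-v|/\tau$ and $|\beta'-\beta|\le C(1+|V-v|)|Y|/\tau$. In the region used in Appendix C, the drift of the innovations is
$$m_s=\frac{\sigma(V_s)^\top(\bar\Gamma^{-1}-A(v))(v-V_s)}{\theta\tau}+O(1/T).$$
Appendix C therefore applies with $(f_1,\zeta_1)$ in place of $(f,\zeta)$, provided $v$ also lies within $\delta$ of $v_0+\mathbb Z^2$. By (3), a positive fraction of the intervals satisfy both endpoint conditions.

The resulting tests use only the innovations on $[0,S]$, so Proposition 1 is needed only for laws restricted to that interval. Steps 1–3 of Appendix B, stopped at $S$, prove this restricted statement: there $\tau\ge cT$, and the bounds just given make the system $\iota$-small under (9). The estimator in the proof of Theorem 1 now gives the same upper bound on $\mathcal E_T$. ∎
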